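# How many stages does small-bias rounding of integer programs need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alon & Srinivasan round a minimax integer program of size $m$ in $\Theta(\log m)$ sequential stages. Each stage picks a point from an arbitrary sample space of polynomially small bias. We determine what $r$ such stages can guarantee, in the worst case over programs of fractional load 1 and over spaces of bias $m^{-c}$, for integers $c\ge2$. If the stages supply disjoint sets of bits, as in their method, the load is $m^{\Theta(1/(cr))}$, up to constant factors and an additive $cr$. If every stage supplies all $b$ bits and the stages are added modulo $2^b$, the load lies between $\lfloor m^{1/((2c+4)r)}/(12r)\rfloor$ and $2cr+(4m)^{1/(2cr)}$. In both cases, for fixed $c$, $\Theta(\log m/\log\log m)$ stages are necessary and sufficient to match randomized rounding within a constant factor. At fractional load $\lfloor\log m\rfloor$, the original method needs $\Omega(\log m)$ stages. For the bitwise XOR we prove a polynomial lower bound for every fixed $c$, but only for two stages. The lower bounds hold however the points are picked. They limit methods that rely on the bias alone, and are not lower bounds for NC.

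**Keywords.** De-randomization, integer programming, randomized rounding, small-bias spaces, tail bounds, character sums, lower bounds.

## 1 Introduction

A common way to derandomize a parallel algorithm is to reveal its random choices in stages, searching a sample space of polynomial size at each stage. Each search runs in parallel, but the stages run one after another. It is therefore natural to ask how few of them will do.

We study this question for the method of Alon & Srinivasan [2]. A *minimax integer program* (MIP) makes one choice from each of $\ell$ groups, so as to minimize the largest of several non-negative linear functions. Once a fractional solution has been written with denominator $2^b$, the following task remains.

**Definition 1** *A rounding instance consists of a set $G$ of $M=2^b$ choices and functions $a_{ij}:G\to[0,1]$, one for each row $i$ and each group $j\in[\ell]$. The load of $y\in G^\ell$ is $\max_i\sum_j a_{ij}(y_j)$. The fractional load is $\max_i\sum_j E[a_{ij}(g)]$, for $g$ uniform in $G$. The instance has size at most $m$ if it has at most $m$ rows and $\ell M\le m$.*

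A uniformly random $y$ is the randomized rounding of Raghavan & Thompson [18]. It gives load $O(\log m/\log\log m)$ at fractional load 1, and $O(\log m)$ at fractional load $\log m$. These bounds are matched in NC in [2], using $b$ stages. Each stage fixes one bit of every $y_j$ by picking a point of a small-bias space (Naor & Naor [17]). Any space of polynomial size and sufficiently small inverse-polynomial bias can be used.

There are two good reasons to hope for fewer stages. First, a stage could fix many bits. For the particular task of throwing $m$ balls into $m$ bins, Celis, Reingold, Segev & Wieder [7] obtain the optimal load by concatenating only $O(\log\log m)$ small-bias stages. Second, every stage could act on all the bits, and the stages could be added. Such sums can be much stronger than their summands: the XOR of $r$ small-bias spaces fools polynomials of degree $r$ (Bogdanov & Viola [5], Viola [20]).

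We now describe our results. Let the spaces have bias $m^{-c}$, where $c\ge2$ is an integer. In each lower bound we construct a 0-1 instance of size at most $m$, and spaces of size $O(m^{2c+1})$, such that *every* way of picking one point per stage gives a high load. Thus no better pessimistic estimator can help.

* **Concatenation (Theorem 2).** For integer fractional load $C\le\log m$, $r\le\log m$ stages can be forced to give load $\Omega(Cm^{1/(28cr)})$. If the bits are split evenly, they can always achieve $cr+4Cm^{3/(cr)}$. So for fixed $c$ and $C=\lfloor\log m\rfloor$, the number of stages in [2] is optimal up to a constant factor.
* **Addition modulo $2^b$ (Theorem 3).** For fractional load at most 1 and every $r$, the worst-case load lies between
$$\left\lfloor m^{1/((2c+4)r)}/(12r)\right\rfloor\quad\text{and}\quad 2cr+(4m)^{1/(2cr)}.$$
The ratio of the two exponents tends to 1 as $c$ grows. The upper bound uses only that the sum has bias $m^{-cr}$, so adding stages gains essentially nothing beyond reducing the bias.
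* **XOR (Theorem 4).** For fixed $c$ and fractional load 1, two stages can be forced to give load $m^{\Omega(1/(c^2\log c))}$. We do not obtain such a bound for three or more XOR stages.

The closest earlier work is by Derksen, Ivanov, Lee & Viola [8, 9]. They show that a *single* small-bias distribution on bits can have tails as heavy as bounded independence permits. The examples of [8] are symmetric, and it is proved there that the XOR of two symmetric small-bias distributions fools every bounded function. Those examples therefore do not survive a second stage. The limitations of sums found by Meka & Zuckerman [16], Bogdanov, Dvir, Verbin & Yehudayoff [4] and Lee & Viola [14] concern other tests, such as modular counting, general circuits, and algorithms whose space grows with the logarithm of the inverse bias. Our tests are rows of an MIP, the bias may be any inverse polynomial in the size of the whole program, and the load still exceeds the Chernoff bound by a polynomial factor.

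Our bounds concern worst-case spaces, applied to the instance as given. They do not restrict specially designed generators (Gopalan, Kane & Meka [12]) or other parallel rounding methods (Ghaffari & Grunau [10]).

## 2 Preliminaries

**Notation.** Logarithms are to base 2, $[k]=\{1,\dots,k\}$ and $e(\theta)=e^{2\pi i\theta}$. Throughout, $c\ge2$ and $r\ge1$ are integers. A random element $X$ of a finite abelian group is *$\epsilon$-biased* if $|E[\chi(X)]|\le\epsilon$ for every nontrivial character $\chi$. Biases multiply when independent elements are added. A *space* is a multiset with the uniform distribution. The *support* of a character $\prod_j\chi_j$ of $G^\ell$ is the set of $j$ for which $\chi_j$ is nontrivial.

Our upper bounds use the elementary symmetric polynomials $S_k$, in the manner of Schmidt, Siegel & Srinivasan [19] and of [2].

**Lemma 1** *Suppose an instance has at most $m$ rows, and a random $y\in G^\ell$ satisfies*
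$$E[S_k(a_{i1}(y_1),\dots,a_{i\ell}(y_\ell))]\le BC^k/k!$$
*for every row $i$, where $B,C>0$. Then some value taken by $y$ has load less than $t=k+C(2Bm)^{1/k}$.*

PROOF. If $z\in[0,1]^\ell$ and $\sum_jz_j\ge t$, then choosing distinct indices one at a time gives $k!\,S_k(z)\ge t(t-1)\cdots(t-k+1)\ge(t-k)^k$. By Markov's inequality, each row reaches $t$ with probability at most $1/(2m)$. □

The next standard fact lets us construct distributions rather than small spaces. It follows from Hoeffding's inequality, applied to the real and imaginary parts of each character.

**Fact 1** *If $X$ is $(\epsilon/2)$-biased on a group $H$, then $\lceil32\epsilon^{-2}\ln(16|H|)\rceil$ independent samples of $X$ form an $\epsilon$-biased space with probability at least $3/4$.*

We always have $\epsilon=m^{-c}$ and $\ln|H|\le m$, so these spaces have $O(m^{2c+1})$ points.

We also need Weil's bound, with the convention $\chi(0)=0$.

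**Theorem 1 (Weil; see [15, Theorem 5.41])** *Let $\chi$ be a multiplicative character of $\mathbb F_q$ of order $L>1$. Let $f\in\mathbb F_q[x]$ be monic, of positive degree, and not an $L$th power, with $n$ distinct roots in its splitting field. Then $|\sum_{t\in\mathbb F_q}\chi(f(t))|\le(n-1)\sqrt q$.*

## 3 LP relaxations and rounding in stages

**The $r$-stage rounding problem.** We are given an instance and spaces $\mathcal Y_1,\dots,\mathcal Y_r$. We pick one point from each space, by any rule, and combine the points into an *outcome* $y\in G^\ell$. We want an outcome of small load. We consider three ways of combining.

1. *Concatenation.* Here $G=\{0,1\}^b$ is split into pieces of lengths $b_1,\dots,b_r$, and $\mathcal Y_t\subseteq(\mathbb F_2^{b_t})^\ell$ supplies piece $t$ of every $y_j$. The method of [2] has all $b_t=1$.
2. *Modular addition.* Here $G=\mathbb Z_M$, each $\mathcal Y_t$ lies in $G^\ell$, and $y$ is the sum of the points.
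3. *XOR.* This is the same, with $G=\mathbb F_2^b$.

The bias of a space always refers to the group in which it lies.

An instance is an MIP with variables $x_{j,g}$, together with the fractional solution $x_{j,g}=1/M$. Solving the LP relaxation does not offer an escape from our examples, because this solution can be made the unique optimum. Suppose the fractional load is at most a positive integer $C$. Add $C$ groups with one choice each. For every pair $(j,g)$, add a row with entry 1 at $x_{j,g}$ and entry $1-1/(CM)$ at each new variable. If $W$ is the objective, this row reads
$$x_{j,g}+C-1/M\le W.$$
Hence the LP optimum is $C$, and only the uniform solution attains it. For $C\le m$ the size at most doubles, and no load decreases.

All three lower bounds follow one plan. We label the choices by elements of a field of order $Q$, and arrange that the labels of every outcome agree in many places with a word of a code of size at most $m$. We then write one row for each codeword, counting the agreements with it. The difficulty is to keep this structure while the bias is far smaller than $1/m$.

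## 4 Concatenating the stages

We begin with the upper bound, which is the analysis of [2] with longer pieces. Consider an instance of size at most $m$ and fractional load at most $C$. Let $r\le\log m$, and let each piece have length at most $\lceil b/r\rceil\le2(\log m)/r$. Put $k=\lfloor cr/2\rfloor$, so that $k\ge r$ and $k\ge cr/3$.

One stage supplies at most $c\log m$ bits to any $k$ groups. If it is $m^{-c}$-biased, Fourier inversion shows that each value of these bits has at most twice its uniform probability. For independent random points of the $r$ spaces, Lemma 1 thus applies with $B=2^r$. It gives load at most $k+4Cm^{3/(cr)}$.

For the lower bound we need a labelling whose classes have small bias. We use Gold's cubic function [11].

**Lemma 2** *Let $\beta$ be odd and $Q=2^\kappa$, with $1\le\kappa\le\beta$. There is a map $f:\mathbb F_2^\beta\to\mathbb F_Q$ whose fibers have equal size and are all $Q2^{(1-\beta)/2}$-biased.*

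PROOF. Identify $\mathbb F_2^\beta$ with $\mathbb F_{2^\beta}$, and let $\mathrm{tr}$ be the trace to $\mathbb F_2$. Put $f(x)=\sigma(x^3)$, where $\sigma$ is an $\mathbb F_2$-linear map onto $\mathbb F_Q$. Cubing is a permutation since $\beta$ is odd, so the fibers have equal size. For $w\ne0$ and any $u$,
$$\Big(\sum_x(-1)^{\mathrm{tr}(wx^3+ux)}\Big)^2\le\sum_y\Big|\sum_x(-1)^{\mathrm{tr}(x^2(wy+w^2y^4))}\Big|=2^{\beta+1},$$
because the inner sum vanishes unless $y=0$ or $wy^3=1$. Now expand the indicator of a fiber in the additive characters of $\mathbb F_Q$. The mean of a nontrivial character over the fiber becomes a sum of $Q-1$ terms, each of absolute value at most $2^{(1-\beta)/2}$. □

Let $m$ be large, let $C\le\log m$ be a positive integer, and split $b=\lfloor(\log m)/2\rfloor$ bits into $r$ pieces in any way. Let $\beta$ be the largest odd number not exceeding the length of the longest piece. Put
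$$\kappa=\lfloor(\beta-1)/(14c)\rfloor,\qquad Q=2^\kappa.$$
Since $\beta-1\ge(\log m)/(2r)-3$, we have $m^{1/(28cr)}\le2.5\,Q$. We shall force load at least $(C/5)m^{1/(28cr)}$. If $\kappa\le1$, this is done by one row and $C$ groups with all entries equal to 1. So assume $Q\ge4$, and put
$$\ell=CQ,\qquad d=\lfloor(\log m)/(6\kappa)\rfloor.$$

There is a linear code $\mathcal C\subseteq\mathbb F_Q^\ell$ of size at most $m$ in which any $d$ coordinates are independent and uniform. To see this, let $Q^D$ be the largest power of $Q$ not exceeding $m$. Choose the columns of a generator matrix greedily in $\mathbb F_Q^D$, avoiding all combinations of fewer than $d$ earlier columns. The number of vectors to avoid is at most
$$\sum_{i<d}\binom\ell iQ^i\le Q^{3d-3}(1+Q^{-2})^\ell\le Q^{3d-3}e^{C/Q}\le m/Q^3<Q^D.$$

For the longest piece, pick $z\in\mathcal C$ uniformly. Then pick each $X_j$ independently and uniformly from $f^{-1}(z_j)$. All remaining bits, in this piece and the others, are uniform and independent.

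A nontrivial character of this stage with support of size at most $d$ has mean zero. For a larger support, condition on $z$. Since $Q2^{(1-\beta)/2}\le Q^{1-7c}\le Q^{-(6c+1)}$, Lemma 2 bounds the mean in absolute value by
$$Q^{-(6c+1)(d+1)}\le m^{-c}/2.$$
Fact 1 now gives the $r$ spaces.

The instance has a row for each $z\in\mathcal C$. Its entry $a_{zj}(g)$ is 1 if $f$ takes the value $z_j$ on the relevant $\beta$ bits of $g$, and is 0 otherwise. The fractional load is $\ell/Q=C$, and $\ell M\le m^{1/2+1/56}\log m\le m$. Every outcome agrees with some codeword in all $\ell$ places, so its load is $CQ$. We have proved

**Theorem 2** *Let $m$ be sufficiently large, let $r\le\log m$, and combine $r$ stages by concatenation.*

*(a) Suppose the pieces have length at most $\lceil b/r\rceil$. For every instance of size at most $m$ and fractional load at most $C$, any $m^{-c}$-biased spaces have an outcome of load at most $cr+4Cm^{3/(cr)}$.*

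*(b) Let $C\le\log m$ be a positive integer, and split $b=\lfloor(\log m)/2\rfloor$ bits into $r$ pieces in any way. There are a 0-1 instance of size at most $m$ and fractional load $C$, and $m^{-c}$-biased spaces of size $O(m^{2c+1})$, for which every outcome has load at least $(C/5)m^{1/(28cr)}$.*

**Corollary 1** *For fixed $c$, concatenation needs $\Omega(\log m)$ stages to guarantee load $O(\log m)$ at fractional load $\lfloor\log m\rfloor$, for all $m^{-c}$-biased spaces.*

## 5 Adding the stages modulo $2^b$

The upper bound holds in any abelian group $G$. Consider an instance of size at most $m$ and fractional load at most $C$, where $C\ge1$. Let $y$ be a sum of independent random points of $r$ spaces of bias $m^{-c}$. Then $y$ is $m^{-cr}$-biased.

Fix a row $i$, and let $p_j$ be the mean of $a_{ij}$. By Parseval and Cauchy–Schwarz, the absolute values of the Fourier coefficients of $a_{ij}$ sum to at most $\sqrt{Mp_j}$. So for every $A\subseteq[\ell]$,
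$$E\Big[\prod_{j\in A}a_{ij}(y_j)\Big]\le\prod_{j\in A}p_j+m^{-cr}\prod_{j\in A}\sqrt{Mp_j}.$$
Sum over all $A$ of size $k=2cr$, and use $\sum_j\sqrt{Mp_j}\le\sqrt{M\ell C}\le\sqrt{mC}$. This gives
$$E[S_k]\le\big(C^k+m^{-cr}(mC)^{k/2}\big)/k!\le2C^k/k!.$$
By Lemma 1, some outcome has load at most $2cr+C(4m)^{1/(2cr)}$.

For the lower bound, the labels must keep their structure under addition. We use the discrete-logarithm spaces found in the work of Katz [13] and Azar, Motwani & Naor [3], which extend the quadratic-character space of Alon, Goldreich, Håstad & Peralta [1]. Adding their points multiplies polynomials, and the trace of the product to a small subfield is a Reed–Solomon codeword. Since discrete logarithms live modulo $2^b-1$, we first show how to change the modulus without increasing the bias. Let $\|\theta\|$ denote the distance from $\theta$ to the nearest integer.

**Lemma 3** *Let $2\le L\le M$, and let $u$ be $\epsilon$-biased on $\mathbb Z_L^\ell$. There is an $\epsilon$-biased $y$ on $\mathbb Z_M^\ell$, jointly distributed with $u$, such that $\|y_j/M-u_j/L\|\le2/L$ always holds for all $j$.*

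PROOF. Put $\theta_j=(u_j+\eta_j)/L\in\mathbb R/\mathbb Z$, with the $\eta_j$ independent and uniform in $[0,1]$. For every nonzero $n\in\mathbb Z^\ell$,
$$|E[e(n\cdot\theta)]|=|E[e(n\cdot u/L)]|\prod_j|E[e(n_j\eta_j/L)]|\le\epsilon. \tag{1}$$
Indeed, if $n\not\equiv0\pmod L$, the first factor is at most $\epsilon$. Otherwise some $n_j$ is a nonzero multiple of $L$, and its factor vanishes.

Obtain each $y_j$ independently by rounding $M\theta_j$ to an adjacent integer, preserving the expectation. The distance bound is then clear. For an integer $\alpha$, the function $\theta\mapsto E[e(\alpha y_j/M)\mid\theta_j=\theta]$ is the piecewise linear interpolation of $e(\alpha\theta)$ at the multiples of $1/M$. Writing it as a sum of tent functions gives its Fourier series,
$$\sum_{n\equiv\alpha\ (\mathrm{mod}\ M)}\Big(\frac{\sin(\pi n/M)}{\pi n/M}\Big)^2e(n\theta),$$
where the fraction is 1 at $n=0$. The coefficients are non-negative, and setting $\theta=0$ shows that they sum to 1. Hence the mean of a nontrivial character of $y$ is a convex combination of the means in (1). □

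Put $d=2c+4$. Let $Q$ be the largest power of 2 with $Q^{rd}\le m$, and put
$$\ell=\lfloor Q/(6r)\rfloor\ge\lfloor m^{1/(rd)}/(12r)\rfloor.$$
We shall force load $\ell$. We may assume $\ell\ge1$, and so $Q\ge8$. Let $q$ be the largest power of $Q$ with $qQ\le m$. Then $q>m/Q^2$ and $q\ge Q^2$. Put $M=q$ and $L=q-1$, so that $\ell M\le m$. Fix a generator $\gamma$ of $\mathbb F_q^*$ and distinct elements $\alpha_1,\dots,\alpha_\ell\in\mathbb F_Q$. Let $\mathrm{Tr}$ be the trace from $\mathbb F_q$ to $\mathbb F_Q$.

**The space.** For $t$ uniform in $\mathbb F_q\setminus\mathbb F_Q$, consider the vector $(\log_\gamma(t+\alpha_j))_{j\in[\ell]}\in\mathbb Z_L^\ell$. A nontrivial character of this vector equals $\chi(\prod_j(t+\alpha_j)^{n_j})$, where $\chi$ has order $L$ and the integers $0\le n_j<L$ are not all zero. By Theorem 1, the bias is at most
$$\frac{(\ell-1)\sqrt q+Q}{q-Q}\le\frac{2\ell}{\sqrt q}\le\frac{Q^2}{3\sqrt m}.$$
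The sum of $d$ independent copies therefore has bias at most
$$3^{-d}Q^{2d}m^{-d/2}\le3^{-d}m^{2-d/2}\le m^{-c}/2.$$
Apply Lemma 3 and then Fact 1. This gives an $m^{-c}$-biased space $\mathcal Y\subseteq\mathbb Z_M^\ell$, which we use at every stage.

**The instance.** Give each $g\in\mathbb Z_M$ the set of labels
$$\Lambda(g)=\{\mathrm{Tr}(\gamma^v):\ v\in\mathbb Z_L,\ \|g/M-v/L\|\le2r/L\}.$$
There is one row for each polynomial $z\in\mathbb F_Q[x]$ of the form $\mathrm{Tr}(1)x^{rd}+(\text{terms of lower degree})$. This makes $Q^{rd}\le m$ rows. Let $a_{zj}(g)$ be 1 if $z(\alpha_j)\in\Lambda(g)$, and 0 otherwise.

A given label arises from at most $q/Q$ values of $v$. Each $v$ serves at most $4rM/L+1\le6r$ values of $g$. So each $a_{zj}$ has mean at most $6r/Q$, and the fractional load is at most 1.

Now let $y$ be any sum of $r$ points of $\mathcal Y$. These points arise from $rd$ field elements $t_1,\dots,t_{rd}$. Put $P(x)=\prod_{i=1}^{rd}(x+t_i)$. By Lemma 3,
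$$\big\|y_j/M-(\log_\gamma P(\alpha_j))/L\big\|\le2r/L\quad\text{for every }j.$$
Let $z$ be obtained by applying $\mathrm{Tr}$ to the coefficients of $P$. Since $\alpha_j\in\mathbb F_Q$, we have $z(\alpha_j)=\mathrm{Tr}(P(\alpha_j))\in\Lambda(y_j)$ for every $j$. Row $z$ thus has load $\ell$, and we obtain

**Theorem 3** *(a) Let $r$ stages be added in any abelian group. For every instance of size at most $m$ and fractional load at most $C$, where $C\ge1$, any $m^{-c}$-biased spaces have an outcome of load at most $2cr+C(4m)^{1/(2cr)}$.*

*(b) For addition modulo $2^b$, with a suitable $b$, there are a 0-1 instance of size at most $m$ and fractional load at most 1, and an $m^{-c}$-biased space $\mathcal Y$ of size $O(m^{2c+1})$, such that every sum of $r$ points of $\mathcal Y$ has load at least $\lfloor m^{1/((2c+4)r)}/(12r)\rfloor$.*

Theorems 2 and 3 together give

**Corollary 2** *Fix $c$, and consider instances of size at most $m$ and fractional load at most 1, with worst-case $m^{-c}$-biased spaces. Under concatenation or modular addition, $O(\log m/\log\log m)$ stages guarantee an outcome of load $O(\log m/\log\log m)$. With $o(\log m/\log\log m)$ stages, no polylogarithmic load can be guaranteed.*

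## 6 The XOR of two stages

The last construction needs a large cyclic group, so XOR requires a different idea. We put a second linear structure on $\mathbb F_2^b$, in which the label of an XOR is essentially an inner product. An inner product is unchanged when a linear map is applied to one side and its inverse adjoint to the other. We use this freedom to remove the bias of the characters of small support. Noise removes the bias of the rest, as in the code-plus-noise constructions of Lee & Viola [14].

Fix $c$, and let $s$ be the least positive integer with $2^s-2>16c(s+1)$. Define the constants
$$h=2048c,\qquad d=h2^{s-2},\qquad D=h(2^s-2),\qquad J=16cd.$$
Then $d$ is even, $d=O(c^2\log c)$, and
$$D\ge2d,\qquad D>16c(sh+1). \tag{2}$$
Let $Q$ be the largest power of 2 with $Q^{4d}\le m$. Put $F=\mathbb F_Q$ and $K=\mathbb F_{Q^h}$, and let $\mathrm{Tr}$ be the trace from $K$ to $F$. Asymptotic notation in the proof refers to $m\to\infty$.

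**The group.** In the commutative ring $K[\xi_1,\dots,\xi_s]/(\xi_1^2,\dots,\xi_s^2)$, let $I$ be the ideal generated by the $\xi_i$. Let $G$ be the set $I$ with the operation
$$x\circ y=x+y+xy.$$
This is a copy of the multiplicative group $1+I$. (Such circle groups are a known source of second group structures on a vector space; see Caranti, Dalla Volta & Sala [6].) In characteristic 2, every $x\in I$ has $x^2=0$, and so $x\circ x=0$. We may therefore identify $G$ with $\mathbb F_2^b$ so that $\circ$ is XOR. Here $M=|I|=Q^{4d-h}$. We take $\ell=Q$ and index the groups by $j\in F$. Then $\ell M\le m$.

Let $\omega=\xi_1\cdots\xi_s$, and let $U$ be the $K$-span of the monomials other than $1$ and $\omega$. Thus $I=U\oplus K\omega$ and $\dim_FU=D$. The label $\lambda(x)\in F$ of $x\in I$ is the trace of its coefficient of $\omega$. The $F$-bilinear form $\langle u,u'\rangle=\lambda(uu')$ on $U$ is nondegenerate, since each monomial pairs with its complement. As $I\omega=0$,
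$$\lambda\big((u+t\omega)\circ(u'+t'\omega)\big)=\langle u,u'\rangle+\mathrm{Tr}(t+t'). \tag{3}$$

Let $\pi:I\to K^s$ extract the coefficients of $\xi_1,\dots,\xi_s$. Its kernel is the ideal $I^2$. Call a character of $G$ *shallow* if it is trivial on $I^2$, and *deep* otherwise. Since $x\circ I^2=x+I^2$, a shallow character depends only on $\pi(x)$. Deep characters, in contrast, are far from linear.

**Lemma 4** *If $\chi$ is deep and $\psi$ is any character of $(I,+)$, then $|E_{x\in I}[\chi(x)\psi(x)]|\le Q^{-h/2}$. The same bound holds for every Fourier coefficient of the restriction of $\chi$ to $(U,+)$.*

PROOF. If $\psi$ is trivial on $I^2$, then it is also a shallow character of $G$, and is orthogonal to $\chi$. Otherwise, since all values are $\pm1$,
$$\big(E[\chi\psi]\big)^2=E_{x,y}\big[\chi(x)\psi(x)\chi(x\circ y)\psi(x\circ y)\big]=E_y\big[\chi(y)\psi(y)E_x[\psi(xy)]\big].$$
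The inner mean vanishes unless $\psi$ is trivial on $Iy$. These $y$ form a $K$-subspace of $I$. It is proper, because the products $xy$ generate $I^2$ additively. So the square is at most $1/|K|$.

For the last assertion, note that $\chi(u+t\omega)=\chi(u)\chi(t\omega)$, and that $t\mapsto\chi(t\omega)$ is an additive character. Extend a character $\psi$ of $(U,+)$ by $\psi(u+t\omega)=\psi(u)\chi(t\omega)$. The mean of $\chi\psi$ over $I$ then equals its mean over $U$. □

**The distributions.** Let $T=(T_j)_{j\in F}$ be a family of $F$-linear maps from $U$ to $U$. Let $P$ and $R$ be independent uniform polynomials of degree less than $2d$, with coefficients in $U$ and $K$ respectively. Define $X(T)\in G^F$ by
$$X(T)_j=T_jP(j)+R(j)\omega.$$
The values of $P$ at any $2d$ points are independent and uniform, and the same holds for $R$.

**Lemma 5** *Choose the $T_j$ independently and uniformly among the invertible maps. With probability $1-o(1)$, every nontrivial character $\chi=\prod_j\chi_j$ of $G^F$ with support of size at most $J$ satisfies $|E[\chi(X(T))]|\le Q^{-hd/16}$.*

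PROOF. We estimate the bad events for $T_j$ uniform among *all* linear maps. This suffices, since all $Q$ of these maps are invertible with probability at least $(1-1/(Q-1))^Q=\Omega(1)$.

*Case 1: fewer than $d$ of the $\chi_j$ are deep.* Let $A$ be the set of deep indices, and let $B$ be the rest of the support. Suppose the $T_j$ are invertible, and consider the linear map
$$P\mapsto\big((P(j))_{j\in A},\ (\pi T_jP(j))_{j\in B}\big). \tag{4}$$
If it is onto $U^A\times(K^s)^B$, then the $X(T)_j$ for $j\in A$ and the $\pi(X(T)_j)$ for $j\in B$ are jointly uniform. In that case $\chi$ has mean zero.

If (4) is not onto, there are $F$-linear functionals $w_j$ on $U$, for $j\in A\cup B$, not all zero, such that
$$\sum_jw_j(P(j))=0\quad\text{for all }P. \tag{5}$$
Moreover, each $w_j$ with $j\in B$ has the form $v\pi T_j$ for a functional $v$ on $K^s$. We show that such a tuple is unlikely to exist for any $A$ and $B$.

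Suppose exactly $i$ of the $w_j$ are nonzero. Then $2d<i\le J$. For a given set of $i$ indices, (5) has $Q^{D(i-2d)}$ solutions. A fixed nonzero $w_j$ has the form $v\pi T_j$ with probability at most $Q^{sh-D}$, since $v\pi T_j$ is uniform for each $v\ne0$. This must happen at $i-d$ or more of the indices, and these events are independent. The total probability is thus at most
$$\sum_{i=2d+1}^{J}(2Q)^i\,Q^{D(i-2d)}\,Q^{(sh-D)(i-d)}\le J2^JQ^{(sh+1)J-Dd},$$
which is $o(1)$ by (2).

*Case 2: at least $d$ of the $\chi_j$ are deep.* Since $\chi_j(u+t\omega)=\chi_j(u)\chi_j(t\omega)$, we have $|E[\chi(X(T))]|\le|\Gamma|$, where
$$\Gamma=E_P\Big[\prod_j\chi_j(T_jP(j))\Big].$$
We bound the $d$th moment of $\Gamma$ over the choice of $T$. With independent copies $P_1,\dots,P_d$ of $P$,
$$E_T[\Gamma^d]=E\Big[\prod_j\mu_j(P_1(j),\dots,P_d(j))\Big],\quad\text{where}\quad\mu_j(u_1,\dots,u_d)=E_{T_j}\Big[\prod_{i=1}^d\chi_j(T_ju_i)\Big]. \tag{6}$$
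Always $|\mu_j|\le1$.

Let $\chi_j$ be deep, and put $\nu=d-\mathrm{rank}_F(u_1,\dots,u_d)$. Fix a nontrivial additive character $\psi_0$ of $F$. Expand the restriction of $\chi_j$ to $U$ in the characters $\psi_0(w(\cdot))$, where $w$ ranges over the functionals on $U$. The mean over $T_j$ of $\psi_0(\sum_iw_i(T_ju_i))$ is 1 if $\sum_iw_i\otimes u_i=0$, and is 0 otherwise. This equation has $Q^{D\nu}$ solutions $(w_1,\dots,w_d)$. By Lemma 4,
$$|\mu_j(u_1,\dots,u_d)|\le Q^{D\nu-hd/2},$$
which is at most $Q^{-hd/4}$ when $\nu\le hd/(4D)$.

Now let the $u_i$ be independent and uniform. Given its predecessors, each lies in their span with probability at most $Q^{d-D}\le Q^{-D/2}$. Hence $\Pr(\nu>hd/(4D))\le2^dQ^{-hd/8}$, and so
$$E[|\mu_j|]\le2^{d+1}Q^{-hd/8}.$$

In (6), keep $d$ deep indices and bound the other factors by 1. The arguments at the kept indices are independent and uniform, so $E_T[\Gamma^d]=O(Q^{-hd^2/8})$. Since $d$ is even, Markov's inequality gives
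$$\Pr\big(|\Gamma|>Q^{-hd/16}\big)=O(Q^{-hd^2/16})=O(Q^{-128cd^2}).$$
There are at most $(QM)^J\le Q^{64cd^2}$ characters to consider, and a union bound finishes the proof. □

For invertible $T_j$, define $T'_j$ by $\langle T_ju,T'_ju'\rangle=\langle u,u'\rangle$ for all $u,u'\in U$. If $T_j$ is uniform among the invertible maps, so is $T'_j$. We can therefore fix $T$ so that both $T$ and $T'$ satisfy the conclusion of Lemma 5.

Add noise to $X(T)$ and to $X(T')$: independently for each coordinate, *keep* it with probability $Q^{-1/4}$, and otherwise replace it by a uniform element of $G$. This multiplies the mean of a character with support of size $i$ by $Q^{-i/4}$. Both noisy distributions thus have bias at most
$$\max\{Q^{-hd/16},\ Q^{-(J+1)/4}\}=Q^{-4cd-1/4}.$$
Since $m<(2Q)^{4d}$, this is at most $m^{-c}/2$ for large $m$.

Sample spaces $\mathcal Y_1$ and $\mathcal Y_2$ from these distributions, as in Fact 1. With probability at least $1/2$, both are $m^{-c}$-biased. For one sample from each, the number of coordinates kept in both is binomial with mean $\sqrt Q$. It is below $\sqrt Q/2$ with probability at most $e^{-\sqrt Q/8}$. There are only $Q^{O(1)}$ pairs of samples, so we may also require that every pair has at least $\sqrt Q/2$ such coordinates.

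**The instance.** There is one row for each polynomial $z\in F[x]$ of degree less than $4d$, which makes $Q^{4d}\le m$ rows. Let $a_{zj}(g)$ be 1 if $\lambda(g)=z(j)$, and 0 otherwise. Since $\lambda$ takes all values equally often, the fractional load is 1.

Consider an outcome $y$, whose two points arise from $(P,R)$ and $(P',R')$. At each coordinate kept in both points, (3) gives
$$\lambda(y_j)=\langle P(j),P'(j)\rangle+\mathrm{Tr}(R(j)+R'(j)).$$
The right side is a polynomial in $j$ over $F$, of degree less than $4d$. Its row has load at least $\sqrt Q/2\ge m^{1/(8d)}/3$. Thus we get

**Theorem 4** *For every fixed $c\ge2$ there is a $\delta=\Omega(1/(c^2\log c))$ such that the following holds for all sufficiently large $m$. There are a 0-1 instance of size at most $m$ and fractional load 1, and two $m^{-c}$-biased spaces in $(\mathbb F_2^b)^\ell$ of size $O(m^{2c+1})$, such that the XOR of any point of the first space with any point of the second has load at least $m^\delta$.*

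By Theorem 3(a), $\delta$ cannot exceed $1/(4c)$.

## 7 Conclusions and Open Problems

Under concatenation and under modular addition, the worst-case load is governed by the product $cr$. If the bias is the only property of the spaces that is used, a saving in the number of stages must be paid for by a proportional increase in the logarithm of the inverse bias. In this sense the method of [2] is best possible at logarithmic fractional load, and at constant fractional load it can be shortened by only a $\Theta(\log\log m)$ factor.

The main question we leave open is whether the XOR of $r$ spaces can be forced to give polynomial load at fractional load 1, for all constants $r$ and $c$. Our proof for $r=2$ uses the large symmetry group of a bilinear form, and we have no substitute for it when $r\ge3$. It would also be interesting to find the correct dependence on $c$ in Theorem 4, and the exact exponent in Theorem 2.

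## References

[1] N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures and Algorithms*, 3:289–304, 1992.

[2] N. Alon and A. Srinivasan. Improved parallel approximation of a class of integer programming problems. *Algorithmica*, 17:449–462, 1997.

[3] Y. Azar, R. Motwani, and J. Naor. Approximating probability distributions using small sample spaces. *Combinatorica*, 18:151–171, 1998.

[4] A. Bogdanov, Z. Dvir, E. Verbin, and A. Yehudayoff. Pseudorandomness for width-2 branching programs. *Theory of Computing*, 9:283–293, 2013.

[5] A. Bogdanov and E. Viola. Pseudorandom bits for polynomials. *SIAM J. Comput.*, 39:2464–2486, 2010.

[6] A. Caranti, F. Dalla Volta, and M. Sala. Abelian regular subgroups of the affine group and radical rings. *Publ. Math. Debrecen*, 69:297–308, 2006.

[7] L. E. Celis, O. Reingold, G. Segev, and U. Wieder. Balls and bins: smaller hash families and faster evaluation. *SIAM J. Comput.*, 42:1030–1050, 2013.

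[8] H. Derksen, P. Ivanov, C. H. Lee, and E. Viola. Pseudorandomness, symmetry, smoothing: I. arXiv:2405.13143, 2024.

[9] H. Derksen, P. Ivanov, C. H. Lee, and E. Viola. Pseudorandomness, symmetry, smoothing: II. arXiv:2407.12110, 2024.

[10] M. Ghaffari and C. Grunau. Work-efficient parallel derandomization II: optimal concentrations via bootstrapping. arXiv:2311.13771, 2023.

[11] R. Gold. Maximal recursive sequences with 3-valued recursive cross-correlation functions. *IEEE Trans. Info. Theory*, 14:154–156, 1968.

[12] P. Gopalan, D. M. Kane, and R. Meka. Pseudorandomness via the discrete Fourier transform. *SIAM J. Comput.*, 47:2451–2487, 2018.

[13] N. M. Katz. An estimate for character sums. *J. Amer. Math. Soc.*, 2:197–200, 1989.

[14] C. H. Lee and E. Viola. Some limitations of the sum of small-bias distributions. *Theory of Computing*, 13(16):1–23, 2017.

[15] R. Lidl and H. Niederreiter. *Finite Fields*. Cambridge University Press, second edition, 1997.

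[16] R. Meka and D. Zuckerman. Small-bias spaces for group products. In *Proc. APPROX-RANDOM*, pages 658–672, 2009.

[17] J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM J. Comput.*, 22:838–856, 1993.

[18] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7:365–374, 1987.

[19] J. P. Schmidt, A. Siegel, and A. Srinivasan. Chernoff-Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.*, 8:223–250, 1995.

[20] E. Viola. The sum of $d$ small-bias generators fools polynomials of degree $d$. *Computational Complexity*, 18:209–217, 2009.
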